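# Transitive Closure of Noisy Constraints: Recovery, Shattering and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transitive closure of noisy must-link constraints is known to fuse distinct classes. A common safeguard lets cannot-link constraints veto merges. We determine what this guarded closure produces on $n$ points in a fixed number $k\ge2$ of equal classes, when pairs are examined in uniformly random order and each is misreported independently with probability $\epsilon\le1/2$. Up to polylogarithmic factors, there are two thresholds. Below $\epsilon=n^{-1/2}$ the classes are recovered, apart from $o(n)$ points. Between $n^{-1/2}$ and $n^{-1/4}$ they shatter: almost all points lie in nearly pure fragments of size about $\sqrt n/\epsilon$. Above $n^{-1/4}$, and so at every constant noise level, almost all points lie in fragments of size about $n^{3/4}$ that contain the classes in asymptotically equal proportions.

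## 1 Introduction

In constrained clustering, supervision comes as *must-link* (ML) and *cannot-link* (CL) constraints on pairs of points. Constraints are costly, so one usually deduces more from those at hand. ML constraints are closed transitively, and a CL constraint between two points is extended to their ML components [2]. Crowdsourced entity resolution uses the same rules to skip questions [3, 4]. The mutex watershed algorithm for image segmentation applies them to edges sorted by weight [5].

Freund, Pelleg and Richter [1] used random graphs to ask what noise does to such deductions. They showed that a small error rate can connect the ML graph, so that its closure is a single cluster. Their analysis leaves the CL constraints out of the closure. A procedure that never contradicts an earlier CL constraint cannot collapse in this way, and one might hope that it is safe.

This paper analyzes that procedure, for a fixed number of equal classes and a random order of pairs. It works at noise levels below about $n^{-1/2}$, and above that level it fails by breaking the classes into many fragments. The fault lies with the procedure, since other algorithms recover the classes under constant noise [8].

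The closest work we know of is by Gui and Shen [6], who analyze the damage done by a single wrong answer in such a procedure. Logan, Molloy and Prałat [7] study a random graph process in which prescribed special nodes may never share a component, and find a transition at about $n^{1/3}$ special nodes. The picture of rival components that grow in proportion to their sizes comes from their work. Mean field frozen percolation [12] is another relative. In our process the obstacles to merging are created by the errors, and they also obstruct small components. Most of our effort goes into showing that proportional growth sets in nonetheless.

**Paper organization.** Section 2 gives the model and the theorem, and Section 3 collects tools. Sections 4, 5 and 6 prove the three parts of the theorem. Section 7 concludes.

## 2 The model and the result

There are $n$ nodes in $k$ classes of size $n/k$, where $k\ge2$ is fixed. We use the *noisy edges* model of [1]: the type of each pair is inverted independently with probability $\epsilon=\epsilon(n)\le1/2$.

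```
Algorithm GuardedClosure
Input:  The noisy constraint graph.
Output: A partition of the nodes into blocks.
1. Put every node in its own block.
2. For each pair of nodes, in uniformly random order, do:
3.    Let A and B be their blocks.
4.    If A = B or {A,B} is forbidden, skip the pair.
5.    Else if the pair is reported CL, forbid {A,B}.
6.    Else merge A and B. The union inherits their prohibitions.
7. Return the blocks.
```

The *purity* of the output is $\frac1n\sum_B\max_c|B\cap c|$, where $B$ ranges over blocks and $c$ over classes. It lies between $1/k$ and $1$.

**THEOREM 2.1.** *There is a constant $C=C(k)$ such that the following hold with probability $1-o(1)$.*

1. *If $\epsilon\le n^{-1/2}\ln^{-C}n$, the blocks coincide with the classes after $o(n)$ nodes are deleted.*
2. *If $\epsilon\ge n^{-1/2}\ln^Cn$, all but $o(n)$ nodes lie in blocks whose size is within a factor $\ln^Cn$ of $\max\{\sqrt n/\epsilon,\;n^{3/4}\}$.*
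3. *In the range of Item 2, the purity is $1-o(1)$ if $\epsilon\le n^{-1/4}\ln^{-C}n$, and $1/k+o(1)$ if $\epsilon\ge n^{-1/4}\ln^Cn$.*

The exponents can be explained informally. Near the critical time of the ML graph, a block of size $s$ has about $\epsilon s$ false ML edges. Each carries a critical tree from another class, so the block holds about $\min\{\epsilon^2s^2,s\}$ misplaced nodes. These nodes have *correct* CL edges to the other blocks of the majority class. Two blocks of size $s$ therefore stop merging when $s\min\{\epsilon^2s^2,s\}\approx n$. At that point there are about $ns^{-3/2}=\min\{\epsilon\sqrt n,n^{1/4}\}$ of them, and they go on to share the remaining nodes.

### 2.1 Continuous time

Let $a=k/(1+(k-2)\epsilon)$, so $2\le a\le k$. Let edges arrive on every pair as a Poisson process of rate $a/n$, each independently of the wrong type with probability $\epsilon$. Only the first arrival on a pair can affect the algorithm, so the output has the same distribution. The ML and CL edges form independent processes. An ML edge between two blocks is *accepted* exactly when no CL edge between them has arrived earlier.

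Let $H(t)$ be the graph of all ML edges that have arrived by time $t$, accepted or not. Its mean degree is $t$, counting loops, which we ignore. *Components* refer to $H$, and *blocks* to the algorithm. Each block is spanned by a tree of accepted edges. An ML edge is *false* if it joins different classes, and *true* otherwise. The *impurity* of a set is $I(B)=|B|-\max_c|B\cap c|$.

Write $\mathrm{ml}(A,B)$ and $\mathrm{cl}(A,B)$ for the arrival rates between two sets. Both are at most $a|A||B|/n$, and each pair from different classes contributes at least $1/n$ to $\mathrm{cl}$. The *growth matrix* of a family of sets is
$$\Xi_{cc'}=\sum_B\frac an\bigl(\epsilon|B|+(1-2\epsilon)|B\cap c|\bigr)|B\cap c'|.$$
We identify a set $W$ with its row vector of class counts $W_c$. If $W$ absorbs members of the family along ML edges, it grows at expected rate at most $W\Xi$.

### 2.2 Conventions

Put $\ell=\ln n$ and $\gamma=\ell^{-3}$. We write $f\lesssim g$ for $f\le\ell^{O(1)}g$. The number $L$ is a fixed power of $\ell$, chosen much larger than all these hidden factors, which do not depend on it.

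Unless stated otherwise, $t=1+\lambda$ with $\ell^{10}n^{-1/3}\le\lambda\le\ell$. A *window* is a range $[\lambda,2\lambda]$, and $O(\ell)$ windows cover all these times. By Markov's inequality, bounds on the expectations of polylogarithmically many nonnegative quantities give simultaneous $\lesssim$ bounds with high probability. We use this without comment, and work on the intersection of the high probability events established.

## 3 Tools

### 3.1 Facts about random graphs

We use standard estimates [9, 10] for the total size $T$ of a Poisson($\mu$) branching process. The probability that $T\ge s$ is $O(s^{-1/2}+(\mu-1)_+)$. It is $\Omega(s^{-1/2})$ for large $s$ if $\mu\ge1-O(s^{-1/2})$, and $O(e^{-\Omega((1-\mu)^2s)})$ if $\mu<1$.

These apply to $H(t)$ because all classes have the same mean degree. While an exploration has found at most $s$ nodes, its offspring distribution lies between Poisson($t(1-as/n)$) and Poisson($t$).

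We also use the BK inequality [11]: two increasing events occur on disjoint edge sets with probability at most the product of their probabilities.

**LEMMA 3.1.** *Let $\ell^2\le z\le n^{2/3}/\ell^4$. Consider a graph with independent edges, of one intensity $O(1/n)$ within classes and another between classes, and mean degree at least $1-2/\sqrt z$. With probability $1-O(\ell^{-6})$, each class $c$ has $\Omega(n/\sqrt z)$ nodes in components that contain at least $z$ nodes of $c$.*

*Proof.* By thinning, take the mean degree to be exactly $1-2/\sqrt z$. In expectation, $\Omega(n/\sqrt z)$ nodes lie in components of size at least $kz$. Passing to the largest class in each component and using symmetry gives the required expectation. By BK, the variance is at most the expected number of connected pairs, which is $O(n\sqrt z)$. Apply Chebyshev's inequality. ∎

Let $\sigma=\sigma(\lambda)=\ell^4/\lambda^2$, and let $G(t)$ be the union of the components of size at least $\sigma$. For a false edge $e$, let $w_{s,z}(e)$ be the maximum of $\min\{|S'|,z\}$ over disjoint connected sets $S,S'$, each containing one end of $e$, with $|S|\ge s$. It is zero if there are no such sets.

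**LEMMA 3.2.** *With high probability the following hold for all $\lambda,s,z$.*

*(a) For $\lambda\le1$, the components of $H(1-\lambda)$ have size at most $\sigma$.*

*(b) $H(1+\lambda)$ has $\lesssim n(s^{-1/2}+\lambda)$ nodes in components of size at least $s$. Hence, up to time $1+\lambda$, the blocks of size at most $s$ satisfy $\sum|B|^2\lesssim n(\sqrt s+\lambda s)$.*

*(c) $G$ changes only when an ML edge attaches to it a component of size less than $\sigma$. Moreover $G_c\gtrsim\lambda n$ for every $c$, and $|G(1+\ell)|=n-o(n)$.*

*(d) In $H(1+\lambda)$, $\ \sum_ew_{s,z}(e)\lesssim\epsilon n(s^{-1/2}+\lambda)(\sqrt z+\lambda z)$.*

*Proof.* For (a), (b) and (d), monotonicity lets us restrict the parameters to powers of two. Parts (a) and (b) follow from the branching estimates. By BK, the expected number of false edges admitting sets with $|S|\ge s$ and $|S'|\ge j$ is $O(t\epsilon n(s^{-1/2}+\lambda)(j^{-1/2}+\lambda))$. Summing over $j$ gives (d).

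For $s\le4\sigma$, an exploration stops at size exactly $s$ with probability at most $\Pr[\mathrm{Poisson}(st(1-as/n))<s]$. This is $e^{-\Omega(\ell^2)}$ when $s\ge\sigma/4$. Take a union bound over nodes and a time grid of spacing $n^{-3}$. With high probability no grid cell has two arrivals. So no component ever has size in $[\sigma/2,2\sigma]$, which proves the first claim of (c). Lemma 3.1 with $z=\sigma$ gives the second. The same Poisson bound at $\lambda=\ell$, summed over $s<\sigma$, gives the third. ∎

**OBSERVATION 3.1.** *Let $y\ge\lambda^{-2}$. Disjoint connected sets in $H(1+\lambda)$, each of size at most $y$ and impurity at least $x$, have total size $\lesssim\epsilon n\lambda y(x^{-1/2}+\lambda)$.*

*Proof.* Consider a set of size in $[s,2s]$. Root a spanning tree at a centroid, so that every edge cuts off at most half of it. Each node outside the root's class lies below a false edge. Hence the weights $w_{s/2,x}$ of the tree's false edges sum to at least $x$. Bound the number of such sets by Lemma 3.2(d), multiply by $2s$, and sum over dyadic $s\le y$. ∎

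**LEMMA 3.3.** *Fix $\lambda\le1/2$ and $1\le s\le\lambda^{-2}$. With high probability:*

*(a) There are $\lesssim n\lambda^2\sqrt s$ nodes whose component has size less than $s$ in $H(1-\lambda)$ and at least $\lambda^{-2}$ in $H(1+\lambda)$.*

*(b) If $z=\min\{\epsilon^2s^2,s\}/\ell^4$ is at least $\ell^2$, every component of $H(1-\lambda)$ of size at least $s$ has impurity at least $z$.*

*(c) The class counts of each component $K$ of $H(1-\lambda)$ differ by $\lesssim\sqrt{|K|}/\epsilon$.*

*Proof.* (a) By Lemma 3.2(b) we may assume $s\le\lambda^{-2}/2$. A component $K$ receives at most $2\lambda|K|$ further edges in expectation. What each one adds is dominated by a branching process with $E\min\{T,\lambda^{-2}\}=O(1/\lambda)$. So $K$ reaches size $\lambda^{-2}$ with probability $O(\lambda^2|K|)$. Finally, $E\min\{|K|,s\}=O(\sqrt s)$ for the component of a given node.

(b) Set aside part of the false edges, with intensity $\min\{\epsilon,z^{-1/2}\}/n$ per pair. Fix classes $c\ne c'$. Lemma 3.1, applied to the remaining graph, gives a set $U$ of $\Omega(n/\sqrt z)$ nodes of $c'$, each connected to at least $z$ nodes of $c'$.

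Now expose the components of $H(1-\lambda)-U$. One that has at least $s/2$ nodes of $c$ receives a set-aside edge from $U$ with probability $1-e^{-\Omega(\ell^2)}$. A component of $H(1-\lambda)$ of size at least $s$, with fewer than $z$ nodes outside $c$, would be an exception.

(c) Explore $K$. A node $v$ discovers in expectation
$$(1-\lambda)\tfrac ak\bigl(\epsilon+(1-2\epsilon)\mathbf 1[v\in c]\bigr)-O(|K|/n)$$
nodes of class $c$. The cumulative deviations are $\lesssim\sqrt{|K|}$ by martingale Chernoff bounds, and $|K|^2/n\le\sqrt{|K|}$. Since $a(1-2\epsilon)/k=1-a\epsilon$, the difference $\Delta$ of two class counts satisfies $|\Delta|(1-(1-\lambda)(1-a\epsilon))\lesssim\sqrt{|K|}$. ∎

### 3.2 Merging and growth

The *history* consists of the accepted edges and their times. Given the history up to time $t$, let $u(A,B)$ be the probability that there is no CL edge between the blocks $A$ and $B$. Accepted edges between them then arrive at $u(A,B)$ times the ML rate.

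**LEMMA 3.4.** *Let $\rho=\frac{a|B|}n\int_0^t\alpha(r)\,dr$, where $\alpha(r)$ is the size of the largest block inside $A$ at time $r$. Then*
$$\exp(-t\,\mathrm{cl}(A,B)\,e^{\rho})\le u(A,B)\le\exp(-t\,\mathrm{cl}(A,B)).$$

*Proof.* Whether an ML edge between $A$ and $B$ was refused depends only on the history and on the CL edges between $A$ and $B$. So the conditioning factors over pairs of current blocks. For our pair, it says that every ML edge was refused.

This reweights the Poisson law of the CL configuration $\xi$ by $e^{R(\xi)}$, where $R(\xi)$ is the total intensity of the ML edges that $\xi$ would refuse. One CL edge refuses intensity at most $\rho$, so $0\le R(\xi)\le|\xi|\rho$. Both bounds follow. ∎

By Lemma 3.2(a), with high probability the history satisfies $\rho\lesssim|B|(\lambda|A|+1/\lambda)/n$. Integrating the upper bound on $u$ shows that, with high probability,
$$\text{no two blocks with }\mathrm{cl}(A,B)\ge\ell^2\text{ merge at any time after }1/2.\tag{1}$$

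Next, let $Z$ be an increasing jump process starting at zero, with jumps at most $J$ and integrated expected growth rate $\hat Z$. The processes $\exp(\pm\gamma(Z-(1\pm\gamma)\hat Z)/J)$ are supermartingales. Thus, except with probability $2e^{-\ell^2}$,
$$|Z-\hat Z|\le\gamma\hat Z+J\ell^5\quad\text{at all times.}\tag{2}$$
We apply (2) to polynomially many processes. When a rate involves $u$ we condition on the history, and otherwise on all past edges. The conclusions hold pathwise, so they can be combined.

**LEMMA 3.5.** *Let $\Xi(t)$ be bounded nonnegative matrices, and let the row vector $\Phi$ solve $\Phi'=\Phi\Xi$ with $\Phi(t')=\mathbf 1$. Put $\phi=\min_c\Phi_c$. For as long as all $\Phi_c\le n$:*

*(a) If $W(t)\le b(t)\mathbf 1+(1+2\gamma)\int_{t'}^tW\Xi$, with $b\ge0$ nondecreasing, then $W(t)\le(1+o(1))\Phi(t)\bigl(b(t')+\int_{t'}^t db/\phi\bigr)$.*

*(b) If $W(t)\ge b\mathbf 1+(1-2\gamma)\int_{t'}^tW\Xi$, with $b\ge0$ constant, then $W(t)\ge(1-o(1))b\Phi(t)$.*

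*Proof.* Let $\Lambda=\sum_c\ln\Phi_c$. Then $\gamma\Lambda=o(1)$ and $\Phi_c\,d\Lambda\ge d\Phi_c$. It follows that $e^{2\gamma\Lambda}(b(t')+\int db/\phi)\Phi$ is a supersolution of the integral equation in (a), and that $e^{-2\gamma\Lambda}b\Phi$ is a subsolution of the one in (b). Linear integral equations with nonnegative kernels preserve order. ∎

### 3.3 Foreign nodes

Follow a growing block $A$ with a designated *home* class. Nodes of other classes are *foreign*, and $f(B)$ counts those in $B$. Suppose that $A$ merges with $B$, where $f(B)\le X$.

Consider the tree of $B$ together with the new edge. *Charge* each of its false edges the number of nodes that it separates from $A$, capped at $X$. Call the merger *inner* if $|B|\le2X$ and both ends of the new edge are foreign.

**LEMMA 3.6.** *The total charge of a merger is at least $\min\{I(B),X\}$. If the merger is not inner, the charge is at least $f(B)$. Inner mergers increase $f(A)$ at rate at most*
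$$\frac{af(A)}n\sum_{|B|\le2X}f(B)^2u(A,B)\lesssim f(A)(\sqrt X+\lambda X).$$
*If $|A|\ge\lambda^{-2}$, the charges in a window sum to $\lesssim\epsilon n\lambda(\sqrt X+\lambda X)$.*

*Proof.* The nodes of $B$ that no false edge separates from $A$ all belong to one class. This gives the first claim. If $|B|>2X$, then $f(B)=I(B)$. If an end of the new edge is in the home class, every foreign node of $B$ lies beyond a false edge. This gives the second claim. The rest follows from Lemma 3.2(b,d). ∎

## 4 The effect of low noise

*Proof of Theorem 2.1, Item 1.* Assume $\epsilon\le n^{-1/2}L^{-4}$, and let $\lambda_1=Ln^{-1/3}$.

The true ML edges in a class form an Erdős–Rényi graph of mean degree $t(1-O(\epsilon))$. By the classical theory [9, 10], with high probability it has a giant component of size $\Omega(\min\{\lambda,1\}n)$ for all $\lambda\ge\lambda_1$. At $\lambda_1$ its other components are smaller than $\sigma/2$.

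*The start.* Take $\lambda=\lambda_1$ and $z=n^{1/3}/L^3$. Lemma 3.2(d) gives $\sum_ew_{\sigma/2,z}(e)<z$. Rooting at centroids, we see that each component in $G$ consists of one true giant and fewer than $z$ other nodes. The expected number of CL edges inside these components is $\lesssim|G|(z+\epsilon|G|)/n\lesssim L^{-2}$. So with high probability each is a single block.

Let $A_c$ be the block of the giant of class $c$, with home class $c$. Let $M=G\setminus\bigcup_c(A_c\cap c)$ be the set of misplaced nodes. Run the process until $\lambda=\ell$, or until one of the bounds
$$|M|\le\lambda n/L,\qquad f(A_c)\le n\lambda^2/L^2$$
first fails. We improve both bounds up to and including this time, which shows that neither fails.

*Foreign nodes.* We have $|A_c\cap c|=\Omega(\min\{\lambda,1\}n)$. By (1), Lemma 3.6 applies with $X\lesssim1/\lambda$. The relative growth rate of $f(A_c)$ through inner mergers is $\lesssim\lambda^{-1/2}$. It is also $O(1/\lambda)$, because $u(A_c,B)\le e^{-\Omega(\lambda f(B))}$ and $\sum_Bf(B)\le n$. Its integral is therefore $O(\ln\ell)$. By (2) and Gronwall's inequality,
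$$f(A_c)\lesssim z+1/\lambda_1+\epsilon n\sqrt\lambda\lesssim n\lambda^2/L^3.$$

*Misplaced nodes.* Suppose a component $K$ joins $G$ at a node of $A_c\cap c$. The CL edges inside $K$, and between $K$ and $A_c$, have not influenced the blocks in $G$. One of them exists with probability
$$\lesssim\bigl(\lambda n(f(K)+\epsilon|K|)+f(A_c)|K|\bigr)/n\lesssim\lambda f(K)+L^{-2}.$$
If none exists, $K$ adds only $f(K)$ nodes to $M$. The expected addition is thus $\lesssim|K|/L^2+\sigma\lambda\min\{f(K),1/\lambda\}$. The foreign nodes of $K$ lie beyond false edges. By Lemma 3.2(d), these additions total $\lesssim\lambda n/L^2+\epsilon n/\sqrt\lambda\lesssim\lambda n/L^2$ in each window.

All other additions come from components that attach to $M$ itself. Let $\Xi$ be the growth matrix of the components outside $G$, and start $\Phi$ at time $1+\lambda_1$. The set $G$ grows at rate $G\Xi$, with jumps $\lesssim\lambda_1n/L^3$. So (2) and both parts of Lemma 3.5 give $\lambda/\lambda_1\lesssim\Phi_c\lesssim\lambda/\lambda_1$. Applying (2) and Lemma 3.5(a) to $M$ now gives $|M|\lesssim\lambda n/L^2$.

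At $\lambda=\ell$, the sets $A_c\cap c$ therefore cover all but $o(n)$ nodes. By (1), their blocks never merge. ∎

## 5 The effect on block sizes

Put
$$\lambda_0=\min\{(\epsilon^2/n)^{1/6},n^{-1/4}\},\qquad N=n\lambda_0^3,\qquad\iota=n\lambda_0^4,\qquad D=26k^2+30.$$
The block size claimed in Item 2 is $n/N$. We may assume $N\ge L^{3D}$. We treat two cases together.

* In the *pure case*, $\iota\le L^{-50D}$. Here $\epsilon=N/\sqrt n=\lambda_0\sqrt\iota\le\iota$.
* In the *mixed case*, $\iota\ge\ell^{-C_1}$ for a constant $C_1$. Hidden factors may depend on $C_1$, so $\iota\gtrsim1$.

To cover all noise levels, first fix $L$ for the pure case, then choose $C_1$, and then take a larger $L$ for the mixed case.

The proof has five steps. We find many seeds, few of which can end up together. We then define a common upper limit on their growth and bound it from below. Next we show that many seeds attain this limit, which bounds it from above. The fourth step shows that little mass forms new large blocks, and the fifth counts.

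### 5.1 Seeds

Given the ML process, a set $K$ with $|K|\lesssim\lambda_0^{-2}$ and $I(K)\lesssim n\lambda_0^2$ contains a CL edge by time $1+\ell$ with probability
$$\lesssim|K|(I(K)+\epsilon|K|)/n\lesssim|K|\lambda_0^2.\tag{3}$$
In the mixed case the impurity condition follows from the size condition. A component containing no CL edge is a single block.

Let $R$ be polylogarithmic, with $1\le(\lambda/\lambda_0)^2\le R$. A $(\lambda,R)$-*seed* is a block at time $1-\lambda$ with size at least $\lambda_0^{-2}/R$ and impurity at least $n\lambda_0^2/(R^2\ell^4)$. In the pure case we also require impurity at most $n\lambda_0^2$.

**LEMMA 5.1.** *Fix $\lambda$ and $R$. With high probability, the components of $H(1-\lambda)$ that have size at least $\lambda_0^{-2}/R$ and are not seeds contain $\lesssim\lambda_0n$ nodes. Every later block contains $\lesssim R^3$ seeds.*

*Proof.* Lemma 3.3(b) gives the lower bound on impurity. In the pure case, Observation 3.1 shows that the upper bound excludes $\lesssim n\lambda_0^2/\lambda+\epsilon n\lesssim\lambda_0n$ nodes. By (3), the remaining components that are not single blocks have total size $\lesssim\lambda_0^2\sum|K|^2\lesssim\lambda_0n$.

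If $B$ contains a seed, then $\mathrm{cl}(A,B)\gtrsim|A|\lambda_0^2/R^2$ for every other block $A$. By (1), two blocks containing seeds can merge only while both have size $\lesssim R^2/\lambda_0^2$. Their union then holds $\lesssim R^3$ seeds. ∎

### 5.2 The common growth factor

Let $\lambda_1=L^{10}\lambda_0$. Let $\bar\lambda=L^{D+2}/N$ in the pure case, and $\bar\lambda=\lambda_1$ in the mixed case. For $\lambda\ge\lambda_1$ define
$$\kappa=\begin{cases}\min\{\sqrt{\lambda/\lambda_0},L^{2D}\}&\lambda<\bar\lambda,\\ \min\{\sqrt{\lambda/\lambda_0},L^{D}\}&\lambda\ge\bar\lambda,\end{cases}\qquad y=\frac\kappa{\lambda^2},\qquad x=\frac N{L^{15}\lambda}.$$

A block is *small* if $|B|<y$ and, in the pure case, $I(B)<x$. Otherwise it is *large*. The thresholds decrease with time, so large blocks stay large. Note that $\sigma\le y\le L^{-15}\lambda_0^{-2}$.

In the pure case, Observation 3.1 shows that for $q\ge1$, disjoint connected sets of size at most $q/\lambda^2$ and impurity at least $x$ have total size
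$$\lesssim qL^3\lambda_0n.\tag{4}$$

When a small block merges with a large one, its nodes become *children* of the new edge's endpoint in the large block. This defines *descendants*, among which we count a node itself.

Let $\Xi$ be the growth matrix of the small blocks, and start $\Phi$ at time $1+\lambda_1$. The descendants $W$ of any set of nodes in large blocks grow at rate at most $W\Xi$. For now, stop the process if some $\Phi_c$ reaches $L^2\lambda/\lambda_0$.

**LEMMA 5.2.** *Until the process stops, $\Phi_c\gtrsim\lambda/\lambda_1$ for every $c$.*

*Proof.* By (3) and (4), the components that are not small blocks when they join $G$ have total size $\lesssim L^3\lambda_0n$. The others make $G$ grow at rate at most $G\Xi$. Initially $|G|\lesssim\lambda_1n$. By (2) and Lemma 3.5(a), $\lambda n\lesssim G_c\lesssim\lambda_1n\Phi_c$. ∎

### 5.3 Seeds that keep pace

Take $\lambda_*=\ell^{h}\lambda_0$ and $R=\ell^{2h}$, where $h$ is a large constant independent of $L$. By Lemmas 3.1, 3.2(a) and 5.1, for each class $c$ there are $\gtrsim N$ of the $(\lambda_*,R)$-seeds with at least $\lambda_*^{-2}$ nodes of $c$. Using only the history, form $\gtrsim N$ disjoint *teams*, each with one such seed per class.

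The current block of a team's $c$th seed is its $c$th *host*, and has home class $c$. A block hosts $\lesssim1$ seeds. Let $W$ be the set of descendants of a team's seeds, and put
$$Y=L\lambda n/N,\qquad F=n\lambda\lambda_0\min\{(\lambda/\lambda_0)^{1/4},L^{40}\}.$$
From time $1+\lambda_1$, the team is *live* until one of the following first fails.

* (T1) Every host has size at most $Y$.
* (T2) $W_c\ge Y/L^{12}$ for every $c$.
* (T3) If $\lambda<\bar\lambda$, every host has at most $F$ foreign nodes.

Condition (T3) arises only in the pure case, where $F\le L^{39}\iota Y\le Y/L^{14}$.

**LEMMA 5.3.** *Each small block $B$ attaches to the descendants $W$ of a live team at rate at least $(1-\gamma)\,\mathrm{ml}(W,B)$.*

*Proof.* For any host $A$, Lemma 3.4 applies with $\rho\lesssim\lambda Yy/n=L\kappa/N$, so $\rho\le1$. It is therefore enough to show $\mathrm{cl}(A,B)\lesssim1/L$ for hosts that carry all but a fraction $O(1/L)$ of $\mathrm{ml}(W,B)$.

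If $\lambda\ge\bar\lambda$ or $|B|\le L^{13}x$, then $Y|B|/n\lesssim1/L$, and every host qualifies.

Otherwise we are in the pure case, and $I(B)<L^{-13}|B|$. Let $c$ be the majority class of $B$, and let $A$ be the $c$th host. By (T1) and (T2), the nodes of $W$ outside $c$ carry a fraction $O(L^{12}(\epsilon+L^{-13}))=O(1/L)$ of the rate. At most $kF$ nodes of $W\cap c$ lie outside $A$. Finally,
$$\mathrm{cl}(A,B)=O\bigl((\epsilon Yy+Fy+Yx)/n\bigr),$$
and the three terms are at most $L\kappa/(\lambda\sqrt n)$, $(\lambda_0/\lambda)^{1/4}$ and $L^{-14}$. ∎

**LEMMA 5.4.** *With high probability, at least half of the teams remain live until $\lambda=\ell$, and throughout this time*
$$L^{-10}\lambda/\lambda_0\lesssim\Phi_c\le L^2\lambda/\lambda_0.\tag{5}$$

*Proof.* We bound each quantity up to and including the team's first failure, or the stopping time if that comes earlier.

*(T1).* The distinct hosts have total size $\lesssim\lambda n$, by Lemma 3.2(b). Summing over windows, a fraction $\lesssim1/L$ of the teams ever violate (T1).

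*(T2).* Lemma 5.3, (2), and Lemmas 3.5(b) and 5.2 give
$$W_c\gtrsim\lambda_0^{-2}\Phi_c\gtrsim Y/L^{11}.\tag{6}$$

*(T3).* A host has $\gtrsim\lambda_0^{-2}$ home nodes from time $1-\lambda_*$ on. It has at least $Y/(2L^{12})$ while its team is live and $\lambda<\bar\lambda$. By (1), we may use Lemma 3.6 with
$$X=\ell^{O(1)}\min\{n\lambda_0^2,\;L^{11}N/\lambda\}.$$
Treat the time before $1+\lambda_1$ as one more window, with $\lambda=\lambda_1$. We have
$$\sqrt X+\lambda X\lesssim\sqrt n\lambda_0,\qquad x\le X\lesssim L^{26}x,\qquad 2X<y.$$
The last inequality follows from $X\lambda^2\lesssim L^{11}N\lambda$ and $N\lambda=\iota\lambda/\lambda_0<L^{D+2}$.

Each edge is charged on behalf of $\lesssim1$ seeds. So the charges of all teams in a window sum to $\lesssim\epsilon n\lambda\sqrt n\lambda_0=Nn\lambda\lambda_0$. Discarding a fraction $\lesssim1/L$ of the teams, we may assume that each host is charged at most $Ln\lambda\lambda_0$ in every window.

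For $\lambda\le L^{160}\lambda_0$, the relative growth rate from inner mergers has integral $\lesssim\sqrt n\lambda_0\lambda\le L^{160}\sqrt\iota$, which is negligible. By (2) and Gronwall's inequality, $f(A)\lesssim Ln\lambda\lambda_0$. This is less than $F$.

For larger $\lambda$, split the inner mergers by whether $B$ is small. If it is not, then $I(B)\ge x$, because $|B|\le2X<y$. So $f(B)$ is at most $X/x$ times the charge. Inner mergers with small blocks make the vector $V$ of foreign counts grow at rate at most $V\Xi$. Thus Lemma 3.5(a) applies to $V$ with $b\lesssim L^{27}n\lambda\lambda_0$. Lemma 5.2 and the stopping rule give $f(A)\lesssim L^{39}n\lambda\lambda_0$, again less than $F$.

Hence most teams are live until the process stops. For any of them, (6) and (T1) give $\Phi_c\lesssim\lambda_0^2Y=L\lambda/\lambda_0$. So $\Phi$ never reaches the stopping boundary. ∎

By (2), (5) and Lemma 3.5(a), a set of $m$ nodes lying in large blocks at time $1+\lambda$ has
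$$\lesssim L^{12}(m+y(\lambda))\,\lambda'/\lambda\tag{7}$$
descendants at a later time $1+\lambda'$. The same lemma gives the following.

**OBSERVATION 5.1.** *Suppose that, as the process runs, $\lesssim\lambda n/L^{13}$ nodes of large blocks are marked in each window. Then the marked nodes have $o(n)$ descendants at time $1+\ell$.*

### 5.4 Few new large blocks

Say that a node *escapes* if its block becomes large other than by merging with a large block. Put $\lambda_2=L^{5D}\lambda_0$.

**LEMMA 5.5.** *With high probability, $\lesssim\lambda n/L^{17}$ nodes escape in each window with $\lambda\ge\lambda_2$. At time $1+\ell$, only $o(n)$ nodes lie in small blocks.*

*Proof.* Let $\chi=\frac1n\sum|B|^2$, summed over small blocks. Then
$$\Bigl(\sum_c\ln\Phi_c\Bigr)'\ge\sum_c\Xi_{cc}\ge\frac{a\chi}{2k}.$$
By (5), over the range $[\lambda/2,2\lambda]$, truncated at $\ell$, we have
$$a\int\chi\le26k^2\ln L.\tag{8}$$
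The fraction of nodes in small blocks is nonincreasing and at most $\chi$. Applying (8) on $[\ell/2,\ell]$ proves the second claim.

Consider the window $[\lambda,2\lambda]$. The blocks in which nodes escape are disjoint and have size at most $2L^{2D}/\lambda^2$. By (4), those that reach the impurity threshold contain $\lesssim L^{2D+3}\lambda_0n$ nodes. It remains to treat those that reach the size threshold.

Let $s=L^{13}/\lambda^2$ and $t'=1+\lambda/2$. By Lemma 5.3 and (T2), the live teams together absorb a small block $B$ at rate $\gtrsim\lambda|B|/L^{11}$. So with high probability, every block of size at least $s$ at time $t'$ is inside a large block by time $1+\lambda$. Its nodes do not escape in our window.

For any other node $v$ in a small block at time $t'$, let $S_v$ be the size of its block. Freeze $S_v$ if $v$ escapes, and set it to zero if $v$ is absorbed by a large block. Its expected growth rate is at most $a\chi S_v$. Hence $\sum_vS_v\exp(-a\int_{t'}\chi)$ is a supermartingale.

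By Lemma 3.2(b), its initial value is $\lesssim nL^{13}/\lambda$. By (8), at the end of the window $\sum_vS_v\lesssim nL^{26k^2+13}/\lambda$. Each node that escapes by size contributes at least $L^D/(4\lambda^2)$ to this sum, and the claim follows. ∎

### 5.5 Counting

**LEMMA 5.6.** *Fix $\lambda\ge\lambda_2$, with $\lambda/\lambda_0$ polylogarithmic, and let $R=L^{30}(\lambda/\lambda_0)^2$. With high probability, all but $\lesssim\lambda n/L^{15}$ of the nodes in large blocks at time $1+\lambda$ lie in components of $H(1-\lambda)$ that are $(\lambda,R)$-seeds.*

*Proof.* By (4) we may ignore large blocks of size less than $\lambda^{-2}$. Apply Lemma 3.3(a) with $s=\lambda^{-2}L^{-30}$, and then Lemma 5.1. ∎

*Proof of Theorem 2.1, Item 2.* From now on let $R=L^{10D+30}$. Consider the $(\lambda_2,R)$-seeds that lie in large blocks at time $1+\lambda_2$. Call each such seed, together with the descendants it acquires after that time, a *family*.

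By Lemmas 5.5 and 5.6 and Observation 5.1, at time $1+\ell$ the families cover all but $o(n)$ nodes. By Lemma 3.2(b) there are $\lesssim R^{3/2}N$ families. By (7), each has at most $\lambda n/N$ nodes at time $1+\lambda$. Each family lies within one block. By Lemma 5.1, a final block contains $\lesssim R^3$ families.

Final blocks smaller than $n/(R^2N)$ therefore contain $o(n)$ nodes of families. Final blocks larger than $R^4n/N$ consist mostly of nodes outside the families, so their total size is $o(n)$. Since $R$ is polylogarithmic, the proof is complete. ∎

## 6 The effect on purity

*Proof of Theorem 2.1, Item 3.* We keep the families just defined.

*Below the threshold.* For $C$ large we are in the pure case. Two seeds with different majority classes have $\mathrm{cl}=\Omega(1/(\iota R^2))$ between them, which exceeds $\ell^2$. By (1), they never share a block.

Mark the minority nodes of every seed. They form a fraction at most $\iota R$ of the $\lesssim L^{15}\lambda_2n$ nodes in seeds. Whenever a small block joins a family, also mark those of its nodes whose class differs from their parent's. These nodes lie beyond false edges whose other side contains a seed. By Lemma 3.2(d), their number per window is
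$$\lesssim\epsilon n\cdot L^{15}\lambda\cdot\lambda y\le L^{2D+15}\epsilon n\le\lambda_0n.$$

Every family member outside the majority class of its seed descends from a marked node. By Observation 5.1 there are $o(n)$ such members, so the purity is $1-o(1)$.

*Above the threshold.* We are in the mixed case, with $\iota=1$, and may assume $\epsilon\ge R^{11}\lambda_0$. Put $\lambda_3=R^{10}\lambda_0$. Call a family *regular* if:

1. at time $1+\lambda_3$ it has at least $Ly(\lambda_3)$ nodes;
2. at that time its class counts agree up to a factor $1+O(1/L)$;
3. its block has size at most $R^4\lambda n/N$ for all $\lambda\in[\lambda_3,\ell]$.

We bound the total size, at time $1+\lambda_3$, of the families that violate each condition.

For the first condition, the total is $\lesssim R^{3/2}NLy(\lambda_3)\le\lambda_0n$.

For the second, note that a family is a union of blocks of time $1-\lambda_3$. By Lemma 5.6, all but $\lesssim\lambda_3n/L^{15}$ nodes of families lie in such blocks that are components of size at least $\lambda_3^{-2}L^{-30}$. By Lemma 3.3(c), these components have relative imbalance $\lesssim L^{15}\lambda_3/\epsilon\le L^{-2}$. A family satisfies the condition unless the exceptional nodes form more than a fraction $1/L$ of it. So the total is $\lesssim\lambda_3n/L^{14}$.

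For the third, Lemma 3.2(b) shows that $\lesssim N/R^4$ blocks exceed the bound in each window. Each holds $\lesssim R^3$ families, which had size at most $\lambda_3n/N$. So the total is $\lesssim\lambda_3n/R$.

Applying (7) to each family separately, we find that the irregular families contain $o(n)$ nodes at time $1+\ell$.

While the third condition holds, the family's block $A$ and any small block $B$ satisfy $\mathrm{cl}(A,B)\lesssim R^4L^D/(\lambda N)\le1/L$ and $\rho\le1$. By Lemma 3.4, the family grows at a rate between $(1-\gamma)W\Xi$ and $W\Xi$.

Let $\Psi'=\Psi\Xi$ with $\Psi(1+\lambda_3)=\mathbf 1$. By (2) and both parts of Lemma 3.5, a regular family of size $m$ at time $1+\lambda_3$ has class vector $(1+o(1))(m/k)\Psi$ at time $1+\ell$. All regular families thus have asymptotically the same class proportions. They cover $n-o(n)$ nodes, so these proportions are $1/k+o(1)$. Each lies within one final block, and the purity is $1/k+o(1)$. ∎

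## 7 Conclusion

For a fixed number of equal classes and a random order of pairs, guarded closure tolerates noise up to about $n^{-1/2}$. Beyond that level it splits the classes into many fragments, and beyond about $n^{-1/4}$ the fragments no longer follow the classes. Both thresholds decrease with $n$, so an error rate that is harmless on a small data set can be ruinous on a large one.

Theorem 2.1 leaves polylogarithmic gaps at the two thresholds, and does not describe the blocks of the exceptional $o(n)$ nodes. Growing $k$, unequal classes, and orders that place reliable constraints first remain open.
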